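# Approximation schemes for min-max perfect matching with an unbounded number of scenarios of bounded spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known approximation schemes for min-max perfect matching take time $n^{\Omega(k)}$ for $k$ scenarios, and for unbounded $k$ the problem is hard to approximate within any constant factor. We show that the situation changes if the costs of each edge in different scenarios stay within a constant factor $\rho$ of one another. A $(1+\varepsilon)$-approximation can then be found in time $|I|^{\mathrm{poly}(\rho\log k/\varepsilon)}$, where $|I|$ is the input size. This is quasi-polynomial for any number of scenarios. For the average cost over a fixed fraction of worst scenarios, the time is polynomial. The algorithm is randomized for general graphs and deterministic for planar graphs. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary for the min-max criterion, even for $\rho=2$. The results come from a general scheme that only solves instances with two scenarios, together with a decomposition theorem for perfect matchings. Under the same assumption on the costs, the scheme handles spanning trees and shortest paths, and it approximates min-max regret with an additive error.

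**Keywords:** min-max, min-max regret, approximation scheme, unbounded number of scenarios, perfect matching, local search.

## 1 Introduction

When the costs of a combinatorial problem are uncertain, a common model lists $k$ cost vectors, called scenarios, and asks for a solution whose largest cost, or largest regret, is minimum [17]. Scenarios often come from historical data or from simulation, so that $k$ is large.

For constant $k$, Aissi, Bazgan and Vanderpooten [2] characterized the existence of fully polynomial-time approximation schemes (fptas's). They obtained such schemes for shortest path, spanning tree and perfect matching in planar graphs. For perfect matching in general graphs, a randomized fptas follows from the exact matching algorithm [19, 21]. All these schemes have $k$ in the exponent. The recent near-linear algorithm for paths [4] still takes time $\varepsilon^{-\Theta(k)}$. The conclusion of [2] asks for techniques that apply to strongly *NP*-hard versions, and the versions with unbounded $k$ are of this kind.

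With unbounded $k$ and arbitrary costs, shortest path and assignment are not approximable within $\log^{1-\varepsilon}k$, unless *NP* has quasi-polynomial algorithms [15]. The known upper bounds include the ratio $k$ and its improvement by a constant factor [2, 13], ratios based on linear programming [16], and polylogarithmic ratios in quasi-polynomial time [5, 18].

We consider instances of *spread* at most $\rho$. This means that the costs of any one element in two scenarios differ by a factor of at most $\rho$. Different elements may have costs of very different magnitudes, including zero, and any correlation between elements is allowed. Optimizing a single scenario gives the ratio $\rho$. The question is whether $1+\varepsilon$ can be reached.

For spanning trees, one can enumerate the expensive edges and round a linear program [7]. For perfect matchings this approach fails, since a fractional solution may be a mixture of matchings that differ on one long alternating cycle. The rounding procedures of [3, 8] cut such cycles and leave vertices unmatched. To our knowledge, no approximation scheme with time subexponential in $k$ was known for perfect matching with bounded spread, even in bipartite graphs.

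We give a scheme whose exponent is polynomial in $\rho$, $1/\varepsilon$ and $\log k$. It is randomized for general graphs and deterministic for planar graphs. Its main ingredient, Theorem 3, does not involve scenarios. After a bounded number of guesses, we obtain a subgraph that contains an optimal matching. In this subgraph, the difference between the optimal matching and *any* perfect matching of moderate weight is, up to a small error, a sum of feasible changes that each add little weight. Local search for a smooth convex objective then reaches a nearly optimal solution.

Section 2 fixes the notation. Section 3 presents the general scheme and a lower bound. Section 4 applies the scheme to spanning tree, perfect matching and shortest path.

## 2 Preliminaries

We consider 0-1 problems $\mathcal P$ with feasible set $X\subseteq\{0,1\}^m$, and identify a solution with its support. For weights $w\in\mathbb Q_{\ge0}^m$ we write
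$$w(x)=\sum_e w_ex_e,\qquad \|d\|_w=\sum_e w_e|d_e|.$$
A *restriction* of $X$ is a subset obtained by fixing some variables.

### 2.1 Criteria

An instance $I$ has $k\ge2$ scenarios $c^1,\dots,c^k\in\mathbb Q^m_{\ge 0}$. Let $val(x,s)=c^s\cdot x$ and $val_s^*=\min_{x\in X}val(x,s)$.

- MIN-MAX $\mathcal P$ minimizes $\max_s val(x,s)$.
- MAX-MIN $\mathcal P$ maximizes $\min_s val(x,s)$.
- MIN-MAX REGRET $\mathcal P$ minimizes $\max_s(val(x,s)-val^*_s)$.
- $j$-WORST $\mathcal P$, for an integer $1\le j\le k$, minimizes the average of the $j$ largest values $val(x,s)$.

The last criterion is the conditional value at risk for equally likely scenarios, and $j=1$ gives the min-max criterion. The instance has *spread at most $\rho$* if $c_e^s\le\rho\, c_e^{s'}$ for all $e,s,s'$.

### 2.2 Splitting

Let $K\ge1$ and $0<\delta\le1$. A restriction $X'$ is *$(K,\delta)$-split at* $x^*\in X'$ if, for every $y\in X'$ with $w(y)\le K$, there are $y_1,\dots,y_q\in X'$, with $q\le m$, such that
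$$w(y_i\setminus y)\le\delta\ \text{ for all } i,\qquad \Big\|x^*-y-\sum_i(y_i-y)\Big\|_w\le\delta,\qquad \sum_i\|y_i-y\|_w\le K+2. \tag{1}$$

We call $\mathcal P$ *splittable* if, given $w,K,\delta$, one can compute in time $|I|^{\mathrm{poly}(K/\delta)}$ a list of restrictions with the following property. Every $x^*\in X$ with $w(x^*)\le1$ belongs to a listed restriction that is $(K,\delta)$-split at $x^*$.

## 3 A general approximation scheme

Throughout this section we make the following assumption.

**(H)** $\mathcal P$ is splittable, all feasible solutions of an instance have the same size, and MIN-MAX $\mathcal P$ with two scenarios has an fptas.

If this fptas is randomized, the algorithms below are randomized and succeed with high probability. Otherwise they are deterministic.

### 3.1 An additive guarantee

**Proposition 1** *Let $X'$ be a restriction, let $0<\xi\le1$, and let $\varphi_1,\varphi_2$ be affine functions whose coefficients are bounded by $B$ in absolute value. In time polynomial in $|I|$, $B$ and $1/\xi$, one can either find $x\in X'$ with $\varphi_1(x),\varphi_2(x)\le\xi$, or conclude that no $x\in X'$ has $\varphi_1(x),\varphi_2(x)\le0$.*

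**Proof:** Add to both functions a penalty $(m+1)B+2$ for each violated fixing. The penalty is affine in $x$, and it makes both functions exceed $\xi$ outside $X'$. Round the coefficients so that function values change by at most $\xi/4$.

All solutions have the same size, so constant terms can be distributed over the coefficients. After adding a common constant to all coefficients, we have two nonnegative scenarios with values polynomial in $m$ and $B$. The fptas minimizes their maximum with absolute error $\xi/2$. We accept its output if both rounded functions are at most $3\xi/4$ there. □

The next theorem allows offsets $b_s\in\mathbb Q$ and nonpositive costs. Let $\Phi_j(x)$ be the average of the $j$ largest numbers among $c^s\cdot x-b_s$.

**Theorem 1** *Assume (H). Let weights $w$ and a number $W>0$ be given, and suppose that one of the following holds:*

*(a) $0\le c^s_e\le w_e$ for all $e,s$;*

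*(b) $-w_e\le c_e^s\le0$ for all $e,s$, and $w(x)\le W$ for all $x\in X$.*

*If some solution has weight at most $W$, then for $0<\varepsilon\le1$ one can find, in time $|I|^{\mathrm{poly}(\log(2k/j)/\varepsilon)}$, a solution $y$ such that*
$$\Phi_j(y)\le\min\{\Phi_j(x):x\in X,\ w(x)\le W\}+\varepsilon W.$$

**Proof:** Scale so that $W=1$, and let $x^*$ attain the minimum. It suffices to obtain the error $5\varepsilon$. Set
$$\beta=\Big\lceil\frac{\ln(2k/j)}{\varepsilon}\Big\rceil,\quad K=\frac4\varepsilon,\quad \gamma=\frac{\varepsilon}{\beta(K+2)},\quad \delta=\frac{\varepsilon\gamma}{10(K+2)},\quad \xi=\frac\delta m .$$

We use the entropy smoothing of [20]. Let
$$\Psi(x)=\max_\lambda\Big\{\sum_s\lambda_s(c^s\cdot x-b_s)-\frac1\beta\sum_s\lambda_s\ln(k\lambda_s)\Big\},$$
where $\lambda$ ranges over the probability vectors with all entries at most $1/j$. Then $\Psi\le\Phi_j\le\Psi+\varepsilon$. The gradient of $\Psi$ is $\sum_s\lambda_sc^s$ for the maximizing $\lambda$, and it can be computed in polynomial time to the precision used in Proposition 1.

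Let $F=\Psi+\varepsilon w$ in case (a), and $F=\Psi$ in case (b). The function $F$ is convex and $|\partial F/\partial x_e|\le2w_e$. Strong convexity of negative entropy gives
$$F(y+d)\le F(y)+\nabla F(y)\cdot d+\tfrac\beta2\|d\|_w^2. \tag{2}$$

For each restriction $X'$ in the list for $(K,\delta)$ we run a local search, and we return the best solution found. We start from some $y\in X'$ with $w(y)\le2$. Proposition 1 provides one whenever $X'$ has a solution of weight at most 1. At the current solution $y$, we apply Proposition 1 with tolerance $\xi$ to the following systems in $x$:
$$w(x\setminus y)\le\delta,\qquad w(y\setminus x)\ge\gamma\qquad\text{(in case (a) only)}, \tag{3}$$
$$\nabla F(y)\cdot(x-y)+2\beta\gamma\|x-y\|_w\le-3\xi,\qquad \|x-y\|_w\le2\gamma. \tag{4}$$
If a solution is returned, it replaces $y$. Otherwise we stop. In all calls, variables with $w_e>K+1$ are fixed to 0, so that the remaining coefficients are $O(K)$.

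A move from (3) changes $F$ by at most $2(\delta+\xi)-\varepsilon(\gamma-\xi)\le-\xi$. A move from (4) has norm at most $3\gamma$, so by (2) it also decreases $F$ by at least $\xi$. In case (a), we always have
$$\Psi(0)+\varepsilon w(y)\le F(y)\le\Psi(0)+4.$$
In case (b), we have $w(y)\le1$ and $\Psi(0)-1\le F(y)\le\Psi(0)$. Hence $w(y)\le K$ throughout, and there are at most $4/\xi$ moves.

Now let $X'$ be split at $x^*$, and let $y$ be the final solution for $X'$. Take $y_1,\dots,y_q$ as in (1) and put $d_i=y_i-y$. Each $y_i$ has weight at most $K+1$, so it is a candidate in (3) and (4). Call $i$ *large* if $w(y\setminus y_i)\ge\gamma$.

In case (a), no index is large, because (3) is infeasible. In case (b), at most $(K+2)/\gamma$ indices are large. Each of them has $\nabla F(y)\cdot d_i\ge-\delta$, because $-w\le\nabla F(y)\le0$.

Every other index has $\|d_i\|_w\le2\gamma$. Infeasibility of (4) then gives $\nabla F(y)\cdot d_i\ge-3\xi-2\beta\gamma\|d_i\|_w$. By convexity and (1),
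$$F(x^*)-F(y)\ge\nabla F(y)\cdot(x^*-y)\ge-3m\xi-2\beta\gamma(K+2)-\frac{\delta(K+2)}\gamma-2\delta\ge-3\varepsilon.$$
Therefore $\Phi_j(y)\le F(y)+\varepsilon\le F(x^*)+4\varepsilon\le\Phi_j(x^*)+5\varepsilon$. □

### 3.2 Scenarios of bounded spread

**Corollary 1** *Assume (H), and consider instances of spread at most $\rho$.*

*(i) MIN-MAX $\mathcal P$ and MAX-MIN $\mathcal P$ are $(1+\varepsilon)$-approximable in time $|I|^{\mathrm{poly}(\rho\log k/\varepsilon)}$.*

*(ii) $j$-WORST $\mathcal P$ is $(1+\varepsilon)$-approximable in time $|I|^{\mathrm{poly}(\rho\log(2k/j)/\varepsilon)}$. For bounded $\rho$ and $k/j$, this is a polynomial-time approximation scheme.*

*(iii) In the time of (i), MIN-MAX REGRET $\mathcal P$ can be solved with additive error $\varepsilon\min_s val^*_s$.*

**Proof:** Put $w_e=\max_sc_e^s$, so that $w(x)/\rho\le val(x,s)\le w(x)$. Using the fptas, compute $w_0$ with $w_0/2\le\min_xw(x)\le w_0$. The minimization problems are trivial if $w_0=0$.

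For $j$-WORST $\mathcal P$, the optimum lies between $w_0/(2\rho)$ and $w_0$, and an optimal solution has weight at most $\rho w_0$. Apply Theorem 1(a) with $b=0$, $W=\rho w_0$ and accuracy $\varepsilon/(2\rho^2)$. This includes the min-max criterion.

For the regret, take offsets $b_s$ within $\varepsilon w_0/(8\rho)$ of $val_s^*$. The optimal regret is at most $w_0$, and $w_0/(2\rho)\le val_s^*\le w_0$. So an optimal solution has weight at most $2\rho w_0$. Apply Theorem 1(a) with this value of $W$ and accuracy $\varepsilon/(8\rho^2)$.

For the max-min criterion, we need $W$ with $W/2\le\max_xw(x)\le W$. Such a value is found with Proposition 1. First discard the elements that belong to no solution, then scale the largest remaining weight to 1, and search over thresholds. The optimum is at least $W/(2\rho)$. Apply Theorem 1(b) to the costs $-c^s$ with accuracy $\varepsilon/(4\rho)$. □

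### 3.3 General remarks

The quasi-polynomial time in (i) is needed. We use the Exponential Time Hypothesis (ETH) [14], in its randomized form for randomized algorithms.

**Theorem 2** *Assume ETH. There is $\varepsilon_0>0$ such that, for every $a>0$, the min-max versions of perfect matching, spanning tree and shortest path have no $(1+\varepsilon_0)$-approximation algorithm running in time $|I|^{(\log|I|)^{1-a}}$. This holds for planar bipartite multigraphs with all costs in $\{1,2\}$.*

**Proof:** See Appendix B. □

The additive error in (iii) cannot be turned into a ratio. Adding a large constant to all costs of an assignment instance brings its spread below 2 and leaves all regrets unchanged. So the inapproximability of the regret version [15] persists for bounded spread.

## 4 Applications

Graphs may have parallel edges.

### 4.1 Minimum Spanning Tree

**Proposition 2** *SPANNING TREE is splittable.*

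**Proof:** List all ways of fixing at most $1/\delta$ edges to 1. Consider the restriction that fixes the edges of $x^*$ of weight greater than $\delta$, and let $y$ be a tree in it. By Brualdi's theorem [6], there is a bijection $\phi:x^*\setminus y\to y\setminus x^*$ such that each $y+e-\phi(e)$ is a spanning tree. These trees belong to the restriction and satisfy (1). □

Together with the fptas of [2], this gives (H). Corollary 1 therefore holds for spanning trees, with deterministic algorithms.

### 4.2 Weighted Perfect Matching

**Theorem 3** *PERFECT MATCHING in general graphs is splittable.*

The restrictions will be spanning subgraphs of the input graph $G=(V,E)$. We cut the long alternating cycles into pieces and close each piece by cheap alternating paths. If such paths are missing, the graph has a cut that is crossed only a few times by the matchings under consideration. We then guess the edges of the optimal matching in this cut, which can happen only a bounded number of times.

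Given $K$ and $\delta$, define
$$q_0=\lceil50/\delta\rceil,\quad \omega=\frac{\delta}{250q_0},\quad \eta=\frac{\omega}{K+1},\quad r=48q_0^2+1,\quad r_0=60r+2,$$
$$L=r_0\lceil1/\eta\rceil,\quad \sigma=\frac{\delta}{50L},\quad f=\Big\lceil\frac{21(K+1)}\eta\Big\rceil,\quad \mu=\frac{\sigma}{4f}.$$
These numbers and their inverses are polynomially bounded in $K/\delta$.

Let $M^*$ and $Y$ be perfect matchings with $w(M^*)\le1$ and $w(Y)\le K$. The *mass* of an edge set $A$ is $w(A\cap M^*)$. We write $\partial S$ for the set of edges with exactly one end in $S\subseteq V$.

A *route* is a $Y$-alternating path whose first and last edges belong to $Y$. A *stretch* is a route that lies on a cycle of $Y\triangle M^*$ and has mass in $[\sigma,\sigma+\mu]$. Its two end vertices are its *ports*.

Let $P$ and $R$ be vertex-disjoint stretches. A port of $P$ and a port of $R$ are *linked* if there is a random route $Q$ between them such that
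$$\mathbb E\,w\big(Q\setminus(P\cup R)\big)\le2\eta,\qquad \Pr[e\in Q]\le2\eta\quad\text{for all } e\in Y\setminus(P\cup R). \tag{5}$$

The facts about Edmonds' algorithm used below are recalled in Appendix A.

**Lemma 1** *Suppose that a port $u$ of $P$ is linked to neither port of $R$. Then there is $\pi:V\to[0,1]$, equal to 1 on $P$ and to 0 on $R$, such that every perfect matching $M$ satisfies*
$$\sum_{vv'\in M}|\pi(v)-\pi(v')|\le\frac7\eta\big(w(M)+K+1\big). \tag{6}$$

**Proof:** No distribution on the routes from $u$ to the ports of $R$ satisfies (5) with $\eta$ in place of $2\eta$. Otherwise, conditioning on the more likely port would give a link. By the minimax theorem, there are prices $p_e\ge0$ on $Y\setminus(P\cup R)$, with sum at most 1, such that every route from $u$ to a port of $R$ has length greater than $\eta$. Here the length $\ell_e$ is 0 on $P\cup R$ and $w_e+p_e$ elsewhere, with $p_e=0$ outside $Y$.

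Define $c_e=0$ for $e\in Y$. For $e\notin Y$, let $c_e$ be $\ell_e$ plus half the length of the $Y$-edge at each end of $e$. The routes just considered have the same length under $c$ and $\ell$. Every perfect matching has $c(M)\le w(M)+K+1$.

Run one search of Edmonds' algorithm in $G-u$ with costs $c$. Start from the zero dual solution and from $Y$ without its edge at $u$. Let the time $\tau$ run from 0 to $\eta$, and set $\alpha_u=-\tau$. Put
$$h(v)=\alpha_v+\sum_{S\ni v}z_S.$$
Since $h(v)\le\tau$ for all $v$, we have at each time a feasible dual solution for $G$. Its value is 0. All edges of $Y$ are tight, and $Y$ crosses each blossom once. By (8), the slack of a perfect matching $M$ is $c(M)$.

All vertices of $P-u$ enter the search tree at time 0. No vertex of $R$ enters by time $\eta$. Indeed, suppose that $v$ is the first to enter, at time $\tau$, and let $\bar v$ be its partner in $Y$. The tree gives a route from $u$ to $\bar v$. Exchanging along it gives a perfect matching of $G-u-\bar v$ that uses tight edges and crosses each blossom once. Its cost is therefore $-\alpha_u-\alpha_{\bar v}=\tau$. The route extends along $R$ to a port at no cost, so $\tau>\eta$.

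At time $\tau$, the *nodes* are the maximal blossoms and the remaining single vertices. The *base* of a node is the vertex at which $Y$ leaves it. For $v$ in a node with base $b$, set $\pi_\tau(v)=|h(b)|$. For a node of the tree, this is $\tau$ minus the time at which its base entered. It is $\tau$ at $u$ and 0 at the other vertices outside the tree. Hence $\pi_\tau$ takes values in $[0,\tau]$, equals $\tau$ on $P$, and vanishes on $R$.

Fix $M$. Let $S$ be a node with base $b$ that $M$ crosses exactly once, at its vertex $v$. Sum $c_e-\bar c_e$ over the edges of $M$ inside $S$, and subtract the same sum for $Y$, which is zero. This gives
$$h(b)-h(v)=\sum_{e\in M,\ e\subseteq S}(c_e-\bar c_e)-\sum_{S'\subseteq S}z_{S'}\big(|M\cap\partial S'|-1\big).$$
Suppose that $e=vv'\in M$ joins two such nodes, with bases $b$ and $b'$. Then $h(v)+h(v')=c_e-\bar c_e$, so
$$|\pi_\tau(v)-\pi_\tau(v')|\le|h(b)+h(b')|\le c_e+\bar c_e+|h(b)-h(v)|+|h(b')-h(v')|.$$
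Summed over these edges, the right-hand side is at most $c(M)$ plus the slack of $M$. This is $2c(M)$.

Let $N_\tau=\sum_S(|M\cap\partial S|-1)$, where $S$ ranges over the maximal blossoms. A node that is crossed more than once is crossed at least three times. So at most $\frac32N_\tau$ edges of $M$ leave such nodes, and each contributes at most $\eta$. The variable of every maximal blossom grows at rate 1. Hence $\int_0^\eta N_\tau\,d\tau$ is at most the slack of $M$ at time $\eta$, which is $c(M)$.

Set $\pi=\frac2{\eta^2}\int_0^\eta\pi_\tau\,d\tau$. The left-hand side of (6) is then at most $\frac{2}{\eta^2}\big(2\eta+\frac32\eta\big)c(M)=7c(M)/\eta$. □

The next lemma locates cuts by guessing a few terminals, an idea related to the detection sets of Feige and Mahdian [12].

**Lemma 2** *In time $|I|^{\mathrm{poly}(K/\delta)}$ one can list spanning subgraphs such that every $M^*$ with $w(M^*)\le1$ is contained in a listed subgraph $G'$ with the following properties.*

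*(i) Each edge of $M^*$ of weight greater than $\mu$ is a connected component of $G'$.*

*(ii) Let $Y$ be a perfect matching of $G'$ with $w(Y)\le K$, and let $P,R$ be vertex-disjoint stretches on one cycle of $Y\triangle M^*$. Then each port of $P$ is linked in $G'$ to a port of $R$.*

**Proof:** To *pin* an edge is to delete all edges adjacent to it. We first pin at most $1/\mu$ edges, in all possible ways. We then perform all sequences of at most $2/\sigma^2$ steps of the following kind on the current graph, and list every graph obtained.

1. Choose sets $U_1,U_0$ of at most $4f+3$ vertices each.
2. Compute $\pi:V\to[0,1]$ that equals 1 on $U_1$, equals 0 on $U_0$, and satisfies (6) for all perfect matchings. This is a linear program, and its separation problem is maximum weight perfect matching. Abandon the choice if the program is infeasible.
3. Choose a level set $Z=\{v:\pi(v)>\theta\}$ with $0\le\theta<1$. Pin at most $f$ edges of $\partial Z$ and delete the other edges of $\partial Z$.

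The running time is as claimed.

Given $M^*$, first pin its edges of weight greater than $\mu$. Let $\Omega\le1$ be the sum of the squared masses of the connected components. As long as some step preserves $M^*$ and decreases $\Omega$ by at least $\sigma^2/2$, perform it. The final graph $G'$ is listed and satisfies (i).

Suppose that (ii) fails for $Y,P,R$. By (i), each edge of $P$ has mass at most $\mu$. So we can divide $P$ into subpaths of mass at most $2\mu$, using a set $U_1$ of at most $\sigma/\mu+3=4f+3$ end vertices. Choose $U_0$ on $R$ in the same way. By Lemma 1, the linear program for these sets is feasible.

For the solution $\pi$ that the algorithm computes, apply (6) to $M^*$ and $Y$. A uniformly random level set is crossed by at most $21(K+1)/\eta\le f$ edges of $M^*\cup Y$ in expectation. Take a level set $Z$ that meets this bound, and pin $M^*\cap\partial Z$.

All but at most $f$ of the subpaths of $P$ lie inside $Z$. They have total mass at least $\sigma-2\mu f=\sigma/2$. Likewise, $R$ has mass at least $\sigma/2$ outside $Z$. These two masses were in one component before the step, and no component meets both afterwards. So $\Omega$ decreases by at least $\sigma^2/2$, which contradicts the choice of $G'$. □

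For an edge set $A$, let $d(A)$ be the vector equal to $+1$ on $A\setminus Y$, to $-1$ on $A\cap Y$, and to 0 elsewhere.

Routes and pieces of a cycle combine into closed alternating walks. In a nonbipartite graph, such a walk need not contain an alternating cycle. The second condition in (5) is what overcomes this.

**Lemma 3** *Let $C$ be a cycle of $Y\triangle M^*$. Let $A$ be the union of $t\le4$ vertex-disjoint subpaths of $C$, each beginning and ending with an edge of $M^*$. Suppose that the set $T$ of their end vertices is divided into $t$ pairs, and that the $i$th pair is one of the following:*

- *two linked ports of stretches $P$ and $R$, in which case let $H_i=P\cup R$;*
- *the two ports of one stretch $P$, in which case let $H_i=P$.*

*Suppose also that these stretches have weight at most $\omega$, and that $A,H_1,\dots,H_t$ are edge-disjoint. Then some perfect matching $Y'$ satisfies $\|Y'-Y-d(A)\|_w\le104\,\omega$.*

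**Proof:** Let $Q_i$ be the random route for the $i$th pair. In the second case it is the stretch itself. Then $\mathbb E\,w(Q_i)\le2\omega+2\eta\le4\omega$.

Let $Y_0$ be the matching obtained from $Y\triangle A$ by deleting the $Y$-edges at $T$. The deleted edges weigh at most $8\omega$. Set $c_e=-w_e$ on $Y_0$ and $c_e=w_e$ elsewhere. For every vector $x$ we have $c\cdot x-c(Y_0)\le\|x-Y_0\|_w$, with equality for 0-1 vectors. Let $\Delta$ be the least value of $\|Y'-Y_0\|_w$ over perfect matchings $Y'$. It suffices to prove $\Delta\le96\omega$.

Start Edmonds' algorithm from $Y_0$. Take $\alpha_v=-w_e/2$ at the ends of each $e\in Y_0$, and set all other dual variables to zero. This dual solution is feasible and has value $c(Y_0)$. We obtain an optimal dual solution of value $c(Y_0)+\Delta$ such that
$$\sum_{S\ni v}z_S\le\Delta\quad\text{for all } v. \tag{7}$$
The slack of $Y$ in it is at most $\|Y-Y_0\|_w\le w(C)\le K+1$.

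Consider the random integer vector $x=Y+d(A)+\sum_id(Q_i)$. It has degree 1 at every vertex. Its negative part $x^-$ is supported on $Y$. Each edge lies in at most one of $A,H_1,\dots,H_t$, so $x_e^-$ is at most the number of indices $i$ with $e\in Q_i\setminus H_i$. Hence $\mathbb E\,x_e^-\le8\eta$.

For an odd set $S$, the integer $x(\partial S)$ is odd. So $\sum_{e\in\partial S}|x_e|\ge1$, and therefore
$$\mathbb E\,x(\partial S)-1\ge-16\eta\,|Y\cap\partial S|.$$
We now bound the expected slack (8) of $x$ from below.

- The edges, and the sets with $|Y\cap\partial S|\ge3$, contribute at least $-24\eta$ times the slack of $Y$. This is at least $-24\omega$.
- The sets with $|Y\cap\partial S|=1$ that meet $T$ contribute at least $-16\eta\cdot8\Delta$, by (7).
- Let $|Y\cap\partial S|=1$ and $S\cap T=\emptyset$. For each $B\in\{A,Q_1,\dots,Q_t\}$, the 0-1 vector $Y+d(B)$ has degree 1 on the odd set $S$. So it has an edge in $\partial S$, and $d(B)(\partial S)\ge0$. Hence $x(\partial S)\ge1$, and the contribution of $S$ is nonnegative.

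On the other hand, the expected slack of $x$ equals
$$\mathbb E\,c\cdot x-c(Y_0)-\Delta\le\mathbb E\|x-Y_0\|_w-\Delta\le24\omega-\Delta.$$
Thus $(1-128\eta)\Delta\le48\omega$. Since $\eta\le1/256$, we get $\Delta\le96\omega$. □

**Proof of Theorem 3:** Take the subgraph $G'$ that Lemma 2 gives for $M^*$. Let $Y$ be a perfect matching of $G'$ with $w(Y)\le K$. We construct the matchings required in (1) separately for each cycle $C$ of $Y\triangle M^*$. If $C$ has mass at most $\delta/2$, we take $Y\triangle C$. Assume that its mass is larger, and fix a direction along $C$.

*Stretches and signs.* Walk along $C$ and form vertex-disjoint stretches greedily, leaving one edge of $M^*$ between consecutive ones. Each stretch together with the following edge has mass at most $2\sigma$, and so does the final remainder. We obtain at least $\delta/(4\sigma)-1\ge2L$ stretches. Divide them into $g\ge2$ consecutive groups, each containing between $L$ and $2L-1$ stretches. Every group has mass at least $\delta/50$, so there are at most $q_0$ groups over all cycles.

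Each stretch has a left and a right port. For two stretches $P,R$, each of the four ports is linked to a port of the other stretch. Hence at least one of the following holds:

- ($+$) the left port of each stretch is linked to the right port of the other;
- ($-$) the two left ports are linked, and the two right ports are linked.

Assign to the unordered pair $\{P,R\}$ a sign that holds.

*References.* The first group contains $\lceil1/\eta\rceil$ disjoint subpaths, each spanning $r_0$ consecutive stretches. Since $w(C)\le K+1$, one of them has weight at most $\omega$. We call it the *zone*.

Among any six stretches there are three whose three signs are equal. So at least $1/20$ of the triples in the zone have this property. Classify these triples by their first and last member. We find two stretches $P_g$ and $P_0$, in this order in the zone, and $(r_0-2)/60=r$ stretches between them, each having the same sign with $P_g$ as with $P_0$. We call these $r$ stretches *references*.

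In each of the other groups, choose a stretch of weight at most $\omega$. Call them $P_1,\dots,P_{g-1}$, in order. For $1\le i\le g$, let $A_i$ be the subpath of $C$ from the right port of $P_{i-1}$ to the left port of $P_i$. Its mass is at most $8L\sigma<\delta/2$. The part of $C$ outside these subpaths has weight at most $g\omega$.

Fix $i\le i'$. The *pattern* of a reference is the list of its signs with $P_{i-1},P_i,P_{i'-1},P_{i'}$. There are at most 16 patterns, so at most 48 references have a pattern that occurs fewer than four times. Since $r>48q_0^2$, there is a reference $R^*$ whose pattern occurs at least four times for every choice of $i\le i'$. Let $\chi_i$ be the sign of $\{P_i,R^*\}$. We have $\chi_0=\chi_g$.

*Closing the pieces.* Suppose that two distinct stretches $P,P'$ among $P_0,\dots,P_g$ have one common sign with two references $R,R'$, where $R$ precedes $R'$. Take the subpath of the zone from the right port of $R$ to the left port of $R'$, and call it a *connector*.

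- If the sign is $+$, the left port of $P$ is linked to the right port of $R$, and the right port of $P'$ is linked to the left port of $R'$.
- If the sign is $-$, the left port of $P$ is linked to the left port of $R'$, and the right port of $P'$ is linked to the right port of $R$.

In both cases, one connector and two links *join* the left port of $P$ to the right port of $P'$.

If $\chi_{i-1}=\chi_i$, we treat $A_i$ alone. We join the left port of $P_i$ to the right port of $P_{i-1}$, using two references with the pattern of $R^*$.

The indices with $\chi_{i-1}\ne\chi_i$ are even in number. Pair the first with the second, the third with the fourth, and so on. For such a pair $i<i'$, we have $\chi_{i'}=\chi_{i-1}$ and $\chi_i=\chi_{i'-1}$. We treat $A_i\cup A_{i'}$ together, using four references with the pattern of $R^*$. The first two join the left port of $P_{i'}$ to the right port of $P_{i-1}$. The last two join the left port of $P_i$ to the right port of $P_{i'-1}$. If $i=i'-1$, we instead pair the two ports of $P_i$ directly.

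Let $B$ be the piece treated, that is, $A_i$ or $A_i\cup A_{i'}$. Together with its connectors, it satisfies the hypotheses of Lemma 3. The connectors have total weight at most $\omega$. So $G'$ has a perfect matching $Y_B$ with
$$\|Y_B-Y-d(B)\|_w\le105\,\omega.$$
The mass of $B$ is at most $16L\sigma<\delta/2$, so $w(Y_B\setminus Y)\le\delta$.

Over all cycles there are at most $q_0$ pieces, and the parts left out weigh at most $q_0\omega$. The error in the second condition of (1) is thus at most $106q_0\omega\le\delta$. The short cycles and the pieces are disjoint nonempty subsets of $Y\triangle M^*$. So there are at most $m$ of them, and the sum in the third condition is at most $K+1+\delta$. □

MIN-MAX PERFECT MATCHING with two scenarios has a randomized fptas in general graphs [19, 21] and a deterministic one in planar graphs [2]. So (H) holds.

**Corollary 2** *For any number of scenarios of spread at most $\rho$, all conclusions of Corollary 1 hold for PERFECT MATCHING. The algorithms are randomized in general graphs and deterministic in planar graphs.*

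Theorem 1 also gives an approximate form of exact matching with many overlapping colours. No assumption on the spread is involved.

**Corollary 3** *Let $G$ have $n$ vertices, let $E_1,\dots,E_k\subseteq E$, and let $t_1,\dots,t_k$ be integers. Suppose that some perfect matching contains exactly $t_s$ edges of $E_s$ for every $s$. Then a randomized algorithm finds, in time $|I|^{\mathrm{poly}(\log k/\varepsilon)}$, a perfect matching $M$ with $\big||M\cap E_s|-t_s\big|\le\varepsilon n$ for every $s$.*

**Proof:** Apply Theorem 1(a) with unit weights, $W=n/2$ and $j=1$. The scenarios are the indicator vectors of $E_s$ and $E\setminus E_s$, with offsets $t_s$ and $n/2-t_s$. □

### 4.3 Shortest Path

**Corollary 4** *For scenarios of spread at most $\rho$, the conclusions of Corollary 1 on the min-max, $j$-worst and regret criteria hold for SHORTEST PATH in directed graphs, with randomized algorithms.*

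**Proof:** We use the standard reduction to assignment. Delete the arcs that enter the source or leave the sink. Create a vertex $v^+$ for each $v$ other than the sink, and a vertex $v^-$ for each $v$ other than the source. An arc $(u,v)$ becomes an edge $u^+v^-$ with the same costs. Each intermediate vertex $v$ gets an edge $v^+v^-$ of cost zero.

The spread is unchanged. Every path gives a perfect matching with the same costs, and every perfect matching contains a path whose costs are no larger. Apply Corollary 2. □

## 5 Conclusions

For scenarios of bounded spread, min-max perfect matching has an approximation scheme whose exponent is polylogarithmic in the number of scenarios. The scheme is randomized in general graphs and deterministic in planar graphs. Under ETH, the resulting quasi-polynomial time cannot be made polynomial.

The polynomial in our exponent has high degree, and it remains open whether $O(\log k)$ suffices for fixed $\rho$ and $\varepsilon$. It would also be interesting to know whether linear matroid parity is splittable. The question of [2] on a deterministic fptas for perfect matching in general graphs is not settled here.

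## A Edmonds' primal-dual algorithm

We recall the facts that we use from [11], in the form given in [9, Chapter 5].

A dual solution for edge costs $c$ consists of real numbers $\alpha_v$ for the vertices and numbers $z_S\ge0$ for the odd vertex sets of size at least 3. It is feasible if every edge $e=vv'$ has
$$\bar c_e=c_e-\alpha_v-\alpha_{v'}-\sum_{S:\,e\in\partial S}z_S\ge0.$$
An edge is *tight* if $\bar c_e=0$. The *value* of the dual solution is $D=\sum_v\alpha_v+\sum_Sz_S$. Every real vector $x$ with degree 1 at all vertices satisfies
$$c\cdot x-D=\sum_e\bar c_ex_e+\sum_Sz_S\big(x(\partial S)-1\big). \tag{8}$$
We call this number the *slack* of $x$. For a perfect matching, all terms on the right are nonnegative.

The algorithm can start from any feasible dual solution with $z=0$ and any matching of tight edges. It grows an alternating tree of tight edges from one exposed vertex and shrinks odd cycles into blossoms. When no combinatorial operation applies, it changes the dual solution. The variables of the outer nodes increase at rate 1, and those of the inner nodes decrease at rate 1. We call the total dual change the *time*.

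The value $D$ increases at rate 1. For each $v$, the sum $\sum_{S\ni v}z_S$ increases at rate at most 1. If the graph has a perfect matching, the algorithm ends with $D$ equal to the minimum cost of one. This gives (7).

During the first search, every inner node is a single vertex, so no blossom is expanded. Three further properties hold during this search.

- The base of a blossom entered the tree no later than its other vertices, and it has been outer since it entered.
- Whenever the dual solution changes, the tree contains every vertex that can be reached from the root by an alternating path of tight edges.
- Every outer vertex $v$ is reached from the root by an even alternating path of tight edges within the tree. After exchanging along this path, $v$ is exposed, each blossom containing $v$ is not crossed, and each other blossom is crossed once.

## B Proof of Theorem 2

We group the variables into blocks of size about $\sqrt\nu$, as in the lower bounds of [1] for free games.

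By Dinur's PCP theorem of quasi-linear size [10], there are constants $d$ and $\kappa>0$, a finite alphabet, and a polynomial-time reduction with the following property. A 3-CNF formula with $\nu_0$ clauses is mapped to a system of binary constraints on $\nu\le\nu_0\,\mathrm{polylog}\,\nu_0$ variables, each occurring in at most $d$ constraints. If the formula is satisfiable, so is the system. Otherwise, every assignment violates at least $\kappa\nu$ constraints. Under ETH, the two cases cannot be distinguished in time $2^{o(\nu_0)}$ [14].

Divide the variables into $T=\lceil\sqrt\nu\rceil$ blocks of size at most $T$. An *option* for a block is an assignment of its variables that satisfies the constraints inside the block. If some block has no option, we reject. Represent each block by a bundle of parallel edges, one for each option. For perfect matching, take the bundles vertex-disjoint. For shortest path and spanning tree, put them in series. In each case, a feasible solution selects one option per block.

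Let $p=\lceil\kappa\nu/(2dT)\rceil$, so that $p=\Theta(T)$. We create a scenario for every choice of $p$ constraints that together involve $2p$ distinct blocks, and of a violating pair of values for each of them. The scenario thus prescribes the value of one variable in each of these $2p$ blocks. An option costs 2 if it agrees with a value prescribed in its block, and 1 otherwise. We add two scenarios in which all costs are 1.

A satisfying assignment agrees with at most one value of each violating pair. So its cost is at most $T+p$ in every scenario.

If the formula is unsatisfiable, every feasible solution violates at least $\kappa\nu$ constraints, all of them between different blocks. Each block meets at most $dT$ constraints. A greedy choice therefore gives $p$ violated constraints on $2p$ distinct blocks. In the corresponding scenario, the solution costs $T+2p$.

The ratio $(T+2p)/(T+p)$ exceeds $1+\varepsilon_0$ for some constant $\varepsilon_0>0$. The instance has size $2^{O(\sqrt\nu\log\nu)}$ and is built in time polynomial in this size. An algorithm as in the statement would distinguish the two cases in time
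$$2^{O(\sqrt\nu\log\nu)}+2^{O((\sqrt\nu\log\nu)^{2-a})}=2^{o(\nu_0)},$$
which contradicts ETH. □
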